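# The Cost of Wrong Indices in Weighted ℓ₁-Minimization With Incoherent Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many measurements weighted ℓ₁-minimization needs when one matrix must serve every support estimate of a given size and accuracy, however low that accuracy is. We give an explicit formula in the sparsity, the weight, and the numbers of missed and wrong indices, and show that Gaussian matrices attain it. We prove a matching lower bound for every m × n matrix whose row space is incoherent, which includes deterministic unit-norm tight frames. It assumes that the coherence is at most a fixed power of m/n and, when missed indices dominate, that it is also small in terms of their number. Wrong indices turn out to be cheaper than nonzero entries by a logarithmic factor, and their total cost saturates. For normalized matrices of the same class, we show that this discount must be paid for in noise amplification. The lower bounds combine Riesz products with repeated random sparsification.**

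***Index Terms*—Compressive sensing, lower bounds, partial support information, tight frames, weighted ℓ₁-minimization.**

## I. Introduction

Suppose that a signal $\mathbf x\in\mathbb R^n$, concentrated on a set $T_0$ of $k$ indices, is observed through

$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf A\in\mathbb R^{m\times n},\quad \|\mathbf e\|_2\le\epsilon. \tag{1}$$

If an estimate $T$ of $T_0$ is at hand, it can be used by solving

$$\min_{\mathbf u}\|\mathbf u\|_{1,w}\quad\text{subject to }\|\mathbf A\mathbf u-\mathbf y\|_2\le\epsilon, \tag{2}$$

where $\|\mathbf u\|_{1,w}=w\|\mathbf u_T\|_1+\|\mathbf u_{T^c}\|_1$ and $w\in[0,1]$ [1]–[3]. The estimate often comes from an earlier pass over the same data, so it may depend on $\mathbf A$. We therefore ask for success with every estimate of a given quality.

*Definition 1:* (Recovery). Fix $k,l,\alpha,w$. A pair $(T_0,T)$ is *admissible* if $|T_0|=k$, $|T|=l$ and $|T_0\cap T|=\alpha l$. The matrix $\mathbf A$ *recovers* if, for every admissible pair, each $\mathbf x$ supported in $T_0$ is the unique solution of (2) with $\mathbf y=\mathbf A\mathbf x$ and $\epsilon=0$.

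*Definition 2:* (Incoherence). Let $\mathbf A$ have rank $m$, and let $\mathbf P$ be the orthogonal projection onto its row space. We call $\mathbf A$ *$\mu$-incoherent* if

$$P_{jj}\le 2m/n,\qquad |P_{jj'}|\le\mu m/n\quad(j\ne j').$$

A unit-norm tight frame of coherence $\mu$ is $\mu$-incoherent, since $\mathbf P=(m/n)\mathbf A^T\mathbf A$. With high probability, a Gaussian matrix with $C\ln n\le m\le n$ is $\mu$-incoherent for $\mu=C\sqrt{(\ln n)/m}$. To see this, apply the concentration bound of [4] to the standard basis vectors and their pairwise sums and differences.

Friedlander *et al.* [2] showed that weighting relaxes the restricted isometry condition when $\alpha>1/2$. Yu and Baek [1] found a condition whose coefficient improves for every $\alpha>0$. It involves an isometry constant of order at least $|T_0\cup T|$, so the wrong indices are still charged for, through the order. Later refinements [5]–[7] also deteriorate as wrong indices are added. The Gaussian measurement counts in [8]–[10] concern prior information fixed before the matrix is drawn. Lower bounds are known for unweighted ℓ₁-minimization [11] and for recovery with a prescribed ℓ₁ error [12]. To our knowledge, the actual cost of a wrong index at low accuracy has not been determined.

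This letter determines that cost, up to constant factors, for sufficiently incoherent matrices. The upper bound uses standard tools. The main contribution is the lower bound. We show that the kernel of *every* such matrix contains vectors with a few large entries and an exponentially decaying tail, at the rates one would predict for a Gaussian matrix. The construction uses Riesz products [13] and Maurey's sampling method [14]. We do not prove the lower bound for arbitrary matrices.

Section II contains the main theorem. Section III interprets it and compares it with earlier bounds. Section IV treats noise and the null space constant, and Section V concludes.

## II. The Number of Measurements

The vector $\mathbf x_B$ agrees with $\mathbf x$ on $B$ and vanishes elsewhere, and $\mathbf e_j$ is the $j$th standard basis vector. The letters $c,C$ denote positive absolute constants, and $c_\nu$ a positive constant depending only on $\nu$. Their values may change between occurrences. Write

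$$p=\alpha l,\qquad r=k-p,\qquad q=l-p$$

for the numbers of correct, missed and wrong indices, and put

$$s=k+q,\qquad \kappa=r+w^2p,\qquad s_*=\kappa/w^2 .$$

We assume $n\ge2$ and $s\le n$, and exclude the trivial case $\kappa=0$. Note that $\kappa\le k\le\min\{s,s_*\}$. Define $M=\min\{M_1,M_2\}$, where

$$M_1=s\,\frac{\ln(en/\kappa)}{\ln(es/\kappa)},\qquad M_2=s_*\ln\Big(e+\frac n{s_*}\Big). \tag{3}$$

For $w=0$ we set $s_*=M_2=\infty$.

*Theorem 2.1:* (a) Let $\mathbf A$ have independent $N(0,1/m)$ entries, with $m\ge CM$. With probability at least $1-2e^{-m}$, for all admissible pairs and all $\mathbf x,\mathbf e$ in (1), every solution $\mathbf x^*$ of (2) satisfies

$$\|\mathbf x-\mathbf x^*\|_2\le C_1\epsilon+6E/\sqrt\kappa,\qquad E=\|\mathbf x_{T_0^c}\|_{1,w}, \tag{4}$$

where $C_1=C\exp\big(Cs\ln(en/s)/m\big)$. If $m\ge CM_2$, one may take $C_1=C$. In particular, $\mathbf A$ recovers.

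(b) Let $\nu\in(0,1]$, and let $\mathbf A$ be $\mu$-incoherent with $\mu\le(m/n)^\nu$. Assume that

$$r\le w^2p\qquad\text{or}\qquad \mu^2m\ln(n/m)\le r. \tag{5}$$

If $\mathbf A$ recovers, then $m\ge c_\nu M$. Without (5), recovery still implies $m\ge c_\nu\min\{M_1,s_*\}$.

For example, let $k\ge n^\delta$ for a fixed $\delta>0$, and let $r\le w^2p$ or $r\ge C\ln^2n$. Then $M$ is the exact order of the number of Gaussian measurements required. No matrix satisfying the hypotheses of (b) saves more than a constant factor.

*Proof of (a):* We use the usual block decomposition with separate lower and upper isometry bounds, as in [15]. For $\mathbf h=\mathbf x^*-\mathbf x$, minimality and the Cauchy–Schwarz inequality give

$$\|\mathbf h_{T_0^c}\|_{1,w}\le\|\mathbf h_{T_0}\|_{1,w}+2E\le\sqrt\kappa\,\|\mathbf h_{T_0}\|_2+2E.$$

If $m\ge CM_2$, put $U=T_0$ and $s_0=\beta=s_*$. Otherwise $m\ge CM_1$, and we put $U=T_0\cup T$, $s_0=s$ and $\beta=\kappa$. In both cases $|U|\le s_0$, $\beta\le s_0$, and

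$$\|\mathbf h_{U^c}\|_1\le\sqrt\beta\,\big(\|\mathbf h_U\|_2+2E/\sqrt\kappa\big). \tag{6}$$

Let $b=\lceil3\cdot10^5s_0\rceil$, $a=\min\{2b,n\}$ and $D=a\ln(en/a)/m$. When $C$ is large, the assumption on $m$ gives $m\ge2a$ and $D\le\frac16\ln(es_0/\beta)$.

The extreme singular values of a fixed $m\times a$ submatrix satisfy

$$\Pr(\sigma_{\min}\le\xi)\le(2e\xi)^{m/2},\qquad \Pr(\sigma_{\max}\ge2+\xi)\le e^{-m\xi^2/2}$$

for $\xi>0$, by [16, Prop. A.3] and [17, Thm. II.13]. There are at most $e^{Dm}$ such submatrices. With probability at least $1-2e^{-m}$, all their singular values therefore lie between $\sigma_-=e^{-2D}/(2e^3)$ and $\sigma_+=4e^D$. Moreover,

$$\sigma_+/\sigma_-\le161\sqrt{es_0/\beta}\le\tfrac12\sqrt{b/\beta}.$$

Split $U^c$ into blocks $U_1,U_2,\dots$ of size $b$, the last possibly smaller, in order of decreasing $|h_j|$. Let $X=\|\mathbf h_{U\cup U_1}\|_2$. By (6),

$$Y:=\sum_{i\ge2}\|\mathbf h_{U_i}\|_2\le\|\mathbf h_{U^c}\|_1/\sqrt b\le\sqrt{\beta/b}\,\big(X+2E/\sqrt\kappa\big).$$

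Since $\sigma_-X\le2\epsilon+\sigma_+Y$, we get $X\le4\epsilon/\sigma_-+2E/\sqrt\kappa$. Hence

$$\|\mathbf h\|_2\le X+Y\le8\epsilon/\sigma_-+6E/\sqrt\kappa .$$

Finally, $D\le1/6$ in the first case and $D\le Cs\ln(en/s)/m$ in the second. ■

*Proof of (b):* Put $d=m/n$ and

$$H=\tfrac14\ln\frac1{\max\{\mu,d\}},\qquad\text{so that}\qquad \tfrac\nu4\ln\tfrac nm\le H\le\tfrac14\ln\tfrac nm. \tag{7}$$

If $H<4$, then $m\ge e^{-16/\nu}n$, and we are done because $M_1\le s(1+\ln(n/s))\le n$. From now on, $H\ge4$ and $\mu,d\le e^{-4H}$.

Call a vector $\mathbf z$ *$L$-spread* if

$$\|\mathbf z\|_1\le L\qquad\text{and}\qquad\|\mathbf z\|_2^2\le e^HL^2/n.$$

The first lemma finds a spread vector with the same measurements as a random sum $\boldsymbol\zeta$. The obvious candidate is $\mathbf P\boldsymbol\zeta$, which is used in [12]. We gain a factor of order $\sqrt H$ over the resulting ℓ₁ bound. For Gaussian matrices, a gain of this kind is known as the quotient property [18].

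*Lemma 2.2:* Let $\boldsymbol\chi_1,\dots,\boldsymbol\chi_t$ be i.i.d. with values in $\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Suppose that $\pi_j=\Pr(\boldsymbol\chi_1\in\{\pm\mathbf e_j\})$ satisfies $\|\boldsymbol\pi\|_2^2\le e^H/n$. Let $\boldsymbol\zeta=\tau\sum_i(\boldsymbol\chi_i-\mathbb E\boldsymbol\chi_i)$ with $\tau>0$, and let

$$N\ge\tau\max\big\{\sqrt{2tm/H},\ 2\mu m\big\}. \tag{8}$$

With probability at least $2/3$, there is a $16N$-spread vector $\mathbf z$ such that $\mathbf A\mathbf z=\mathbf A\boldsymbol\zeta$ and $\|\mathbf P\mathbf z\|_2\le16N\sqrt{H/n}$.

*Proof:* Write $\mathbf P=\boldsymbol\Delta+\mathbf B$, where $\boldsymbol\Delta$ is the diagonal part. Both $\mathbf P$ and $\boldsymbol\Delta$ lie between $\mathbf 0$ and $\mathbf I$, so $\|\mathbf B\|\le1$. Consequently,

$$(\mathbf B^4)_{jj}\le(\mathbf B^2)_{jj}=P_{jj}-P_{jj}^2\le2d.$$

Put $V=t\tau^2$, so that $2dV\le HN^2/n$ by (8). The covariance of $\boldsymbol\zeta$ is at most $V\operatorname{diag}(\boldsymbol\pi)$ in the semidefinite order. Thus the covariance $\boldsymbol\Gamma$ of $\mathbf B\boldsymbol\zeta$ is at most $V\mathbf B\operatorname{diag}(\boldsymbol\pi)\mathbf B$. It follows that $\operatorname{tr}\boldsymbol\Gamma\le HN^2/n$. Using $2\pi_j\pi_{j'}\le\pi_j^2+\pi_{j'}^2$, we also obtain

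$$\|\boldsymbol\Gamma\|_F^2\le V^2\sum_{j,j'}\pi_j\pi_{j'}(\mathbf B^2)_{jj'}^2\le2dV^2\|\boldsymbol\pi\|_2^2\le\frac{H^2N^4\|\boldsymbol\pi\|_2^2}{2mn}. \tag{9}$$

Define $\lambda_j=(N^2/n^2+\Gamma_{jj}/H)^{1/2}$. Then $\sum_j\lambda_j^2\le2N^2/n$ and $\sum_j\lambda_j\le\sqrt2N$. With $\boldsymbol\xi_i=\tau\mathbf B(\boldsymbol\chi_i-\mathbb E\boldsymbol\chi_i)$, form the centered Riesz products

$$\phi_j=\lambda_j\Big[\prod_{i=1}^t\Big(1+\frac{\xi_{ij}}{\lambda_j}\Big)-1\Big],\qquad\boldsymbol\psi=\boldsymbol\phi-\mathbf B\boldsymbol\zeta .$$

By (8), $|\xi_{ij}|\le2\tau\mu d\le N/n\le\lambda_j$. Each product is therefore nonnegative with mean one, and

$$\mathbb E\|\boldsymbol\phi\|_1\le2\sum_j\lambda_j\le2\sqrt2N. \tag{10}$$

Let $\eta_{jj'}=\Gamma_{jj'}/(\lambda_j\lambda_{j'})$, so that $|\eta_{jj'}|\le H$. Independence gives

$$\begin{aligned}\mathbb E\phi_j\phi_{j'}&=\lambda_j\lambda_{j'}\big[(1+\eta_{jj'}/t)^t-1\big],\\ \mathbb E\psi_j\psi_{j'}&=\lambda_j\lambda_{j'}\big[(1+\eta_{jj'}/t)^t-1-\eta_{jj'}\big].\end{aligned}$$

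Hence $\mathbb E\psi_j^2\le\mathbb E\phi_j^2\le e^H\lambda_j^2$. The inequality $|(1+\eta/t)^t-1-\eta|\le\eta^2e^{|\eta|}/2$ also yields

$$|\mathbb E\psi_j\psi_{j'}|\le\frac{n^2}{2N^2}\,e^{|\eta_{jj'}|}\,\Gamma_{jj'}^2. \tag{11}$$

Although $\boldsymbol\psi$ may be large, incoherence forces it to lie almost in the kernel. Separating the diagonal terms and applying (9) and (11),

$$\begin{aligned}\mathbb E\|\mathbf P\boldsymbol\psi\|_2^2&=\sum_{j,j'}P_{jj'}\,\mathbb E\psi_j\psi_{j'}\\&\le\frac{N^2}n\Big(4de^H+\tfrac14\mu H^2e^H\,n\|\boldsymbol\pi\|_2^2\Big)\le\frac{N^2}{2n}.\end{aligned} \tag{12}$$

Also, $\mathbb E\|\boldsymbol\Delta\boldsymbol\zeta\|_2^2\le4d^2V\le2dHN^2/n\le N^2/(16n)$.

Now set $\mathbf z=\boldsymbol\phi-\mathbf P\boldsymbol\psi+\boldsymbol\Delta\boldsymbol\zeta$. Then $\mathbf P\mathbf z=\mathbf P(\mathbf B+\boldsymbol\Delta)\boldsymbol\zeta=\mathbf P\boldsymbol\zeta$, so $\mathbf A\mathbf z=\mathbf A\boldsymbol\zeta$. The last two estimates give $\mathbb E\|\mathbf z-\boldsymbol\phi\|_2^2\le N^2/n$. Together with (10), this shows that

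$$\mathbb E\|\mathbf z\|_1\le4N,\qquad\mathbb E\|\mathbf z\|_2^2\le4e^HN^2/n .$$

In addition, $\mathbb E\|\mathbf P\mathbf z\|_2^2\le2dV\le HN^2/n$. By Markov's inequality, the three required bounds fail with total probability at most $\frac14+\frac1{64}+\frac1{256}<\frac13$. □

A spread vector can be sampled, and Lemma 2.2 turns the sampling error into a new spread vector. We can thus iterate on the residual, much as in the golfing scheme [19].

*Lemma 2.3:* Let $1\le g\le m$ and $J\ge0$ be integers, and put

$$t=\lceil2048m/H\rceil,\qquad N=\min\Big\{\sqrt{gm},\ \max\big\{\sqrt{2gm/H},\,2\mu m\big\}\Big\}. \tag{13}$$

There are a set $S$ with $|S|\le g$ and vectors $\mathbf h,\mathbf z$ with $\mathbf A\mathbf h=\mathbf A\mathbf z$ such that

$$\|\mathbf h_S\|_1\ge g/2,\qquad\|\mathbf h_{S^c}\|_1\le32N,\qquad|\operatorname{supp}\mathbf h_{S^c}|\le\min\{Jt,m\},$$

$$\|\mathbf z\|_1\le16N2^{-J},\qquad\|\mathbf P\mathbf z\|_2\le16N2^{-J}\sqrt{H/n}.$$

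*Proof:* Let $L_i=16N2^{-i}$. We construct $L_i$-spread vectors $\mathbf z^i$ with $\|\mathbf P\mathbf z^i\|_2\le L_i\sqrt{H/n}$.

Let $\mathbf u$ be the sum of $g$ independent uniform elements of $\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. With probability at least $2/3$, there is a suitable $\mathbf z^0$ with $\mathbf A\mathbf z^0=\mathbf A\mathbf u$. If $N=\sqrt{gm}$, take $\mathbf z^0=\mathbf P\mathbf u$ and apply Markov's inequality to $\mathbb E\|\mathbf P\mathbf u\|_2^2=N^2/n$. Otherwise, apply Lemma 2.2 with $g$ summands and $\tau=1$.

The expected number of pairs of summands that share a coordinate is at most $gd/2$. Hence $\|\mathbf u\|_1\ge3g/4$ with probability at least $1-4d$. Fix an outcome with both properties, and let $S=\operatorname{supp}\mathbf u$.

Given $\mathbf z^i$, let $\boldsymbol\chi$ equal $\operatorname{sgn}(z^i_j)\mathbf e_j$ with probability $|z^i_j|/L_i$ for $j\notin S$, and $\mathbf 0$ with the remaining probability. Since $\mathbf z^i$ is $L_i$-spread, this distribution meets the hypothesis of Lemma 2.2. Let $\mathbf v^i$ be $\tau=L_i/t$ times the sum of $t$ independent copies of $\boldsymbol\chi$. Its mean is $\mathbf z^i_{S^c}$.

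As $\mu\le1/H$, the choice of $t$ ensures that (8) holds with $L_i/32$ in place of $N$. For some outcome, Lemma 2.2 therefore provides, after a change of sign, a suitable $\mathbf z^{i+1}$ with

$$\mathbf A\mathbf z^i=\mathbf A(\mathbf z^i_S+\mathbf v^i+\mathbf z^{i+1}).$$

Here $\mathbf v^i$ is $t$-sparse, vanishes on $S$, and has $\|\mathbf v^i\|_1\le L_i$.

Put $\mathbf z=\mathbf z^J$ and $\mathbf h=\mathbf u-\sum_{i<J}(\mathbf z^i_S+\mathbf v^i)$. Then $\mathbf A\mathbf h=\mathbf A\mathbf z$. Since $N\le\sqrt{gm}$,

$$\sum_i\|\mathbf z^i_S\|_1\le\sqrt g\,e^{H/2}\,\frac{32N}{\sqrt n}\le32e^{-3H/2}g\le\frac g4, \tag{14}$$

so $\|\mathbf h_S\|_1\ge g/2$. The vector $\mathbf h_{S^c}$ is $Jt$-sparse and has ℓ₁-norm at most $32N$. By Carathéodory's theorem for cones, we may replace it by an $m$-sparse vector, supported within its support, with the same image under $\mathbf A$ and no larger ℓ₁-norm. Concretely, take an ℓ₁-minimal such representation with the fewest nonzero entries, whose columns are then independent. □

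We return to the theorem and suppose that $\mathbf A$ recovers. Then

$$\|\mathbf f_{T_0}\|_{1,w}<\|\mathbf f_{T_0^c}\|_{1,w} \tag{15}$$

for every admissible pair and every nonzero $\mathbf f\in\ker\mathbf A$. Otherwise $-\mathbf f_{T_0^c}$ would compete with the signal $\mathbf f_{T_0}$. In particular, $m\ge k$.

Next, $m=\|\mathbf P\|_F^2\le2dm+\mu^2m^2$ gives $m\ge1/(2\mu^2)\ge H$. Hence $t\le2049m/H$ in (13).

We will also need the following implication, valid for $\sigma>0$, $\Lambda\ge1$ and $0<a\le1$:

$$m\ge a\sigma\Big(1+\frac H\Lambda\Big)\ \Longrightarrow\ m\ge\frac{a\nu}5\,\sigma\Big(1+\frac{\max\{0,\ln(n/\sigma)\}}\Lambda\Big). \tag{16}$$

It follows from (7) and $\ln(n/m)\ge\ln(n/\sigma)-m/\sigma$.

The large entries will be placed in the part of $T_0$ that contributes more to $\kappa$. If $r>w^2p$, this part is $T_0\setminus T$, and we put $\omega=1$ and $g=\lceil r/2\rceil$. Otherwise it is $T_0\cap T$, and we put $\omega=w$ and $g=\lceil p/2\rceil$. In both cases,

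$$\omega^2g\ge\kappa/4,\qquad g\le\min\{m,\lceil s/2\rceil\}.$$

Let $N$ be given by (13). Assume (5) for now, and consider two cases.

Case 1) $m>2^{-17}s_*H$. Then (16) with $\sigma=s_*$ and $\Lambda=1$ gives $m\ge c_\nu M_2$.

Case 2) $m\le2^{-17}s_*H$. We first check that

$$N\le\sqrt{2gm/H}. \tag{17}$$

If $r>w^2p$, then (5) and (7) give $\mu^2m\le g/(2H)$, which implies (17). If $r\le w^2p$, then $s_*\le4g$, so $2m/H\le g$ and $2\mu m\le2m/H\le\sqrt{2gm/H}$. From (17) we get $(128wN)^2\le g\kappa/4\le\omega^2g^2$, that is,

$$32wN\le\omega g/4. \tag{18}$$

Let $\Lambda=\ln(es/\kappa)$ and $J=\lceil\log_2(512s/\kappa)\rceil$, so that $J\le10\Lambda$. Suppose, for a contradiction, that

$$m\le sH\qquad\text{and}\qquad\min\{Jt,m\}\le s/2. \tag{19}$$

By (13) and $\mu\le1/H$, the first inequality gives $N\le2s$. Hence

$$16N2^{-J}\le\kappa/16\le\omega g/4.$$

Take $S,\mathbf h,\mathbf z$ from Lemma 2.3. By the second inequality in (19), $|S\cup\operatorname{supp}\mathbf h|\le s$. We can therefore choose an admissible pair with $S$ inside the selected part of $T_0$ and $\operatorname{supp}\mathbf h\subseteq T_0\cup T$. The vector $\mathbf f=\mathbf h-\mathbf z$ lies in $\ker\mathbf A$, and it is nonzero because $\|\mathbf f_S\|_1\ge g/4$. However,

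$$\|\mathbf f_{T_0}\|_{1,w}-\|\mathbf f_{T_0^c}\|_{1,w}\ge\frac{\omega g}2-32wN-16N2^{-J}\ge0,$$

which contradicts (15).

Thus (19) fails. Either $m>sH$, or both $m>s/2$ and $10\Lambda\cdot2049m/H>s/2$. In each event, $m\ge cs(1+H/\Lambda)$. Since $M_1=s(1+\ln(n/s)/\Lambda)$, (16) gives $m\ge c_\nu M_1$.

Finally, drop assumption (5). If $m\le2^{-16}s_*$, then (18) follows directly from $N\le\sqrt{gm}$. The argument after (18) did not use (5), so again $m\ge c_\nu M_1$. This proves the last assertion. ■

## III. Discussion

We first read off what (3) says about wrong indices. All statements about necessity refer to the matrices covered by Theorem 2.1(b).

1) Let $q\ge k$ and $M_1\le M_2$. The average cost of a wrong index is of order $\ln(en/\kappa)/\ln(eq/\kappa)$ measurements. It becomes a constant once $q/\kappa$ is a fixed positive power of $n/\kappa$.

2) The total cost stops growing at $M_2$. If $n/\kappa\ge(e/w)^4$, this happens when $s$ is of order $s_*\ln(e/w)$. Since $s_*=p+r/w^2$, the factor $w^{-2}$ is paid only on the missed indices. Any positive weight $w\ge\sqrt{r/k}$ thus tolerates arbitrarily many wrong indices with $O(k\ln(en/k))$ Gaussian measurements.

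3) Fix any accuracy $\alpha>0$, so that $s\le k+k/\alpha$. If $n/k\to\infty$, $r/k\to0$ and $w\to0$, then $M=o(k\ln(n/k))$. Unweighted ℓ₁-minimization needs order $k\ln(n/k)$ rows with every matrix, for $k\ge2$ [11]. Conversely, $M$ is at least of order $k\ln(en/k)$ whenever $r$ is a fixed fraction of $k$. At fixed accuracy, the saving therefore depends on how few indices are missed, and the value $\alpha=1/2$ plays no role.

Item 3) supports the thesis of [1] that very inaccurate estimates can help. The connection is quantitative. The condition of [1] in its low-accuracy regime is $\delta_{k+a}+\gamma_1\theta_{k+a,b}<1$, with $a\ge q$ and $b\le2wa$. Here $\delta$ and $\theta$ are the restricted isometry and orthogonality constants, and

$$\gamma_1=\big(w\sqrt k+(1-w)\sqrt r\big)/\sqrt b.$$

One checks that $\kappa\le b\gamma_1^2\le2\kappa$. So $\gamma_1$, which ignores the wrong indices, encodes the correct effective sparsity. However, the usual way to control $\delta_{k+a}$ takes at least order $s\ln(en/s)$ rows, which can exceed $M$ by an unbounded factor.

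Next we compare with known lower bounds. For $p=0$ and $q=n-k$, (15) is the null space property with constant $w$. The arguments of [12] then give order $k/w^2+(k/w)\ln(wn/k)$ rows for every matrix, when $w$ is small and $n\ge Ck/w^2$. Within our class, Theorem 2.1 replaces this sum by the product $(k/w^2)\ln(e+nw^2/k)$, and it also covers every intermediate $q$. The standard volume argument does not reach this range. It produces null vectors that are nearly flat on a sparse set, and such a vector, spread over $T_0\cup T$, satisfies (15) once $wq$ is well above $r+wp$.

Assumption (5) cannot be removed. For $m$ a power of $4$, Kerdock sets give unit-norm tight frames with $n=m(m/2+1)$ and $\mu=m^{-1/2}$ [20]. Their null vectors obey $\|\mathbf f_{T_0}\|_1\le k\mu\|\mathbf f\|_1$, so they recover whenever $k\mu<w/2$. Take $p=0$, $q=n-k$ and $w=3k/\sqrt m$. If $k=o(\ln n)$, then $M$ is of order $m(\ln n)/k$, and hence $m=o(M)$. For these frames (5) reads $k\ge\ln(n/m)$, so it marks the correct threshold up to a constant factor.

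## IV. Extensions

The constant $C_1$ in (4) grows when $m$ falls below $s\ln(en/s)$. We now show that this growth is unavoidable before saturation. The normalization $\|\mathbf A\|^2\le9n/m$ below holds for unit-norm tight frames, and with high probability for the Gaussian matrices of Theorem 2.1(a) when $m\le n$.

*Theorem 4.1:* Let $\mathbf A$ be $\mu$-incoherent with $\mu\le(m/n)^\nu$ for some $\nu\in(0,1]$. Assume (5), $\|\mathbf A\|^2\le9n/m$ and $m\le c_\nu\min\{M_2,n\}$. Suppose that every solution of (2) obeys $\|\mathbf x-\mathbf x^*\|_2\le C_1\epsilon$, for all admissible pairs, all $\mathbf x$ supported in $T_0$, all $\epsilon\ge0$ and all $\|\mathbf e\|_2\le\epsilon$. Then

$$C_1\ge c_\nu\exp\big(c_\nu s\ln(en/s)/m\big). \tag{20}$$

*Proof:* Taking $\epsilon=0$ shows that $\mathbf A$ recovers. For small $c_\nu$, the bound on $m$ forces $H\ge4$ and excludes Case 1) above. Hence (17) and (18) hold. Apply Lemma 2.3 with $J=\lfloor s/(2t)\rfloor$, and choose the admissible pair as before.

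Let $\mathbf x=\mathbf h_{T_0}$ and $\mathbf e=-\mathbf A\mathbf h=-\mathbf A\mathbf P\mathbf z$. By (17),

$$\epsilon:=\|\mathbf e\|_2\le48N2^{-J}\sqrt{H/m}\le48\sqrt{2g}\,2^{-J}.$$

Problem (2) has a solution $\mathbf x^*$, since by (15) no nonzero null vector has zero weighted norm. The vector $-\mathbf h_{T_0^c}$ is feasible, and its weighted norm is at most $\omega g/4$ by (18). Thus $\|\mathbf x^*_S\|_1\le g/4$, whereas $\|\mathbf x_S\|_1\ge g/2$. It follows that $\|\mathbf x-\mathbf x^*\|_2\ge\sqrt g/4$, and so $C_1\ge2^J/272$.

To finish, use $J\ge sH/(4098m)-1$, (7), and the inequality $(s/m)\ln(en/s)\le(s/m)\ln(n/m)+1$. ■

A bounded noise constant therefore cancels the logarithmic discount in $M_1$. The saturation at $M_2$ survives, by Theorem 2.1(a).

Our second extension concerns the saturated regime alone. It needs only one application of Lemma 2.2, and the power bound on $\mu$ can be dropped.

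*Theorem 4.2:* Let $0<\rho\le1$, and let $\mathbf A$ be $\mu$-incoherent with $\mu\le\rho/\ln^2(en/m)$. If $\|\mathbf f_S\|_1\le\rho\|\mathbf f_{S^c}\|_1$ for all $\mathbf f\in\ker\mathbf A$ and $|S|\le k$, then

$$m\ge c\min\Big\{n,\ \frac k{\rho^2}\ln\Big(e+\frac{n\rho^2}k\Big)\Big\}. \tag{21}$$

*Proof:* Now put $H=\frac14\ln(n/m)$. We may assume $H\ge4$. The hypotheses give $k\le m$ and $\mu\le\rho/H^2$.

We claim that Lemma 2.2 remains valid when $\boldsymbol\chi_1$ is uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. The bound $\mu\le e^{-4H}$ was used only in (12). In the uniform case, $n\|\boldsymbol\pi\|_2^2=1$ and $\boldsymbol\Gamma=V\mathbf B^2/n$. For $j\ne j'$ we have

$$(\mathbf B^2)_{jj'}=P_{jj'}(1-P_{jj}-P_{j'j'}),$$

so $|\eta_{jj'}|\le\mu Vm/N^2\le\mu H/2\le1/2$. By (11), the bracket in (12) improves to $4de^H+\frac14e^{1/2}\mu H^2\le\frac12$. This proves the claim.

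Take $\mathbf u,\mathbf z^0,S$ from the first step of the proof of Lemma 2.3, with $g=k$. Estimate (14) still applies to $\mathbf z^0$. The null vector $\mathbf f=\mathbf u-\mathbf z^0$ thus has $\|\mathbf f_S\|_1\ge k/2$ and $\|\mathbf f_{S^c}\|_1\le16N$. Therefore

$$k\le32\rho N\le32\rho\max\big\{\sqrt{2km/H},\ 2\rho m/H\big\},$$

which gives $m\ge kH/(2048\rho^2)$. Now apply (16) with $\nu=\Lambda=1$ and $\sigma=k/\rho^2$. ■

Gaussian matrices attain (21), by Theorem 2.1(a) with $p=0$, $q=n-k$ and $w=\rho$. The theorem also yields a bound that does not depend on the decoder.

*Corollary 4.3:* Let $0<\rho\le1$, and let $\mathbf A$ be $\mu$-incoherent with $\mu\le\rho/\ln^2(en/m)$. Suppose that some map $\mathcal D$ satisfies

$$\|\mathbf x-\mathcal D(\mathbf A\mathbf x)\|_1\le(1+\rho)\min_{|S|\le k}\|\mathbf x_{S^c}\|_1$$

for all $\mathbf x$. Then (21) holds.

*Proof:* Necessarily $\mathcal D(\mathbf 0)=\mathbf 0$. Applying the guarantee to $\mathbf x\in\ker\mathbf A$ gives the hypothesis of Theorem 4.2. ■

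When $n/k\ge\rho^{-3}$ and $n\ge2k$, the bound (21) has the order $k\rho^{-2}\ln(n/k)$ of the best upper bound quoted in [12]. Matrices of this class therefore cannot improve that upper bound.

## V. Conclusions

For the incoherent matrices of Theorem 2.1(b), formula (3) gives the optimal order of the number of measurements for weighted ℓ₁-minimization, at every weight and every accuracy. Wrong indices receive a logarithmic discount, which is paid for in noise amplification, and beyond a level set by the weight they cost nothing more. Whether the same lower bound holds for all matrices once $r\ge\ln n$ remains open.

## References

[1] X. Yu and S. J. Baek, "Sufficient conditions on stable recovery of sparse signals with partial support information," *IEEE Signal Process. Lett.*, vol. 20, no. 5, pp. 539–542, 2013.

[2] M. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1122–1134, 2012.

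[3] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, pp. 4595–4607, 2010.

[4] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, no. 1, pp. 60–65, 2003.

[5] W. Chen and Y. Li, "Recovery of signals under the high order RIP condition via prior support information," arXiv:1603.03464.

[6] W. Chen and Y. Li, "Recovery of signals under the condition on RIC and ROC via prior support information," arXiv:1603.03465.

[7] H. Ge, W. Chen, and M. K. Ng, "Uniform RIP bounds for recovery of signals with partial support information by weighted ℓp-minimization," *CSIAM Trans. Appl. Math.*, vol. 5, no. 1, pp. 18–57, 2024.

[8] H. Mansour and R. Saab, "Recovery analysis for weighted ℓ₁-minimization using a null space property," arXiv:1412.1565.

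[9] B. Bah and R. Ward, "The sample complexity of weighted sparse approximation," arXiv:1507.06736.

[10] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054.

[11] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of ℓp-balls for 0 < p ≤ 1," *J. Complexity*, vol. 26, no. 6, pp. 629–640, 2010.

[12] J. Nelson, H. L. Nguyễn, and D. P. Woodruff, "On deterministic sketching and streaming for sparse recovery and norm estimation," *Linear Algebra Appl.*, vol. 441, pp. 152–167, 2014.

[13] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1959.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exp. 5, 1980–1981.

[15] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via ℓq-minimization for 0 < q ≤ 1," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 395–407, 2009.

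[16] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, pp. 217–288, 2011.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001, pp. 317–366.

[18] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, no. 1, pp. 1–13, 2010.

[19] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1548–1566, 2011.

[20] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "Z₄-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, no. 2, pp. 436–480, 1997.
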